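\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Convergent Smoothing Trajectories for Nonlinear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Haddou and Maheux proved that their smoothing trajectory approaches the solution set of a $P_0$ complementarity problem when this set is nonempty and compact. In this paper, we determine the smoothing functions for which the trajectory has a limit. It converges for every continuous monotone problem with such a solution set if and only if the smoothing curve is regularly varying with index $-p$, where $0<p<1$. Neither strict complementarity nor analyticity is needed, and the limit is an explicitly described maximally complementary solution. After a small shift of the equation, compactness is not needed either. For $P_*(\kappa)$ problems we bound the diameter of the cluster set by a multiple of $\kappa$, and we show that no smoothing function ensures convergence when $\kappa>0$. We also give an error estimate that allows several solutions.
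\end{abstract}

\section{Introduction}

Let $F:\R^n\to\R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a point of the set
$$
\Z:=\{x\in\R^n:\ x\geq0,\ F(x)\geq0,\ x^\top F(x)=0\}.
$$
We refer to \cite{FP} for its applications and for the main solution methods. Haddou and Maheux \cite{HM} approximate it by the system
\begin{equation}\label{E}
\theta\Big(\frac{x_i}{r}\Big)+\theta\Big(\frac{F_i(x)}{r}\Big)=1,\qquad i=1,\dots,n,
\end{equation}
where $r>0$ and $\theta$ increases from $\theta(0)=0$ to $\theta(+\infty)=1$. They assume that
$$
F \text{ is a } (P_0)\text{-function}, \leqno{(H0)}
$$
that is, for $x\neq y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\geq0$, and that
$$
\Z \text{ is nonempty and compact.} \leqno{(H1)}
$$
Their main result \cite[Theorem 3.1]{HM}, deduced from work of Gowda and Tawhid \cite{GT}, concerns concave $C^2$ functions $\theta$ with a local sub-additivity property. It says that \eqref{E} has a unique solution $x^{(r)}$ for small $r$, that this solution is continuous in $r$, and that $\dist(x^{(r)},\Z)\to0$. The scheme and the conditions on $\theta$ are studied further in \cite{OHAB,DHLLT}. The error estimates of \cite{HM,DHLLT} rest on assumptions that make the solution unique.

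These results do not say whether $x^{(r)}$ converges when there are several solutions. What is known on this question concerns special data or other trajectories. For $\theta(t)=t/(t+1)$, system \eqref{E} defines the central path. For monotone $F$, this path converges if a strictly complementary solution exists \cite{McL}; see also \cite{KMiN}. Convergence results are also available for linear programs \cite{ACH} and for algebraic or analytic data \cite{KMeN,GT,MZ}. On the other hand, the central path of a $C^\infty$ convex program may diverge \cite{GGK}; see \cite{BP} for related examples. Convergence can be obtained from a Tikhonov term \cite{ZL} or from a fixed barrier that is finite on the boundary \cite{ISC}, but the limit is then not maximally complementary in general. Maximally complementary solutions of solvable monotone problems are computed in \cite{AY,Hua}. We know of no earlier trajectory that has been proved to converge to such a solution for every solvable continuous monotone problem.

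Our goal is to settle the question for \eqref{E}. The solutions of $\theta(s)+\theta(t)=1$ form the graph of a decreasing function $\varphi$. Our main result (Theorems \ref{main} and \ref{iff}) is that $x^{(r)}$ converges for every monotone $F$ satisfying $(H1)$ \emph{if and only if} there is $p\in(0,1)$ such that
$$
\lim_{t\to+\infty}\varphi(\lambda t)/\varphi(t)=\lambda^{-p}\quad\text{for all }\lambda>1 .
$$
The limit of $x^{(r)}$ is then the unique maximizer of $\sum_i(z_i+F_i(z))^{1-p}$ on $\Z$. So $\theta(t)=1-(1+t)^{-1/2}$ always gives a limit, while the two functions used in the computations of \cite{HM,OHAB,DHLLT} do not. For a shifted form of \eqref{E}, we obtain convergence assuming only $\Z\neq\emptyset$ in place of $(H1)$.

Monotonicity is stronger than $(H0)$, but it cannot be replaced by $(H0)$ here. To measure the gap we use a standard scale. For $\kappa\geq0$, let $\omega(t):=t+4\kappa\max(t,0)$. The map $F$ is a \emph{$P_*(\kappa)$-function} if
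\begin{equation}\label{Pstar}
\sum_{i=1}^n\omega\big((x_i-y_i)(F_i(x)-F_i(y))\big)\geq0,\qquad x,y\in\R^n .
\end{equation}
The case $\kappa=0$ is monotonicity. We will see that the cluster set of $x^{(r)}$ has diameter $O(\kappa)$ for the functions $\theta$ above, and that this order is attained. The following well-known fact fixes some notation.

\begin{lem}\label{cross}
Let $F$ be a $P_*(\kappa)$-function. Then $(H0)$ holds, and the sets
$$
B:=\{i:\ z_i>0\text{ for some }z\in\Z\},\qquad N:=\{i:\ F_i(z)>0\text{ for some }z\in\Z\}
$$
are disjoint.
\end{lem}

\begin{proof}
If $(H0)$ failed at a pair $x\neq y$, the sum in \eqref{Pstar} would be negative. For $x,y\in\Z$, each product $(x_i-y_i)(F_i(x)-F_i(y))=-x_iF_i(y)-y_iF_i(x)$ is non-positive. By \eqref{Pstar}, all of them vanish.
\end{proof}

We set $I:=B\cup N$ and, for $x\in\R^n$,
$$
m_i(x):=x_i\quad(i\in B),\qquad m_i(x):=F_i(x)\quad(i\in N).
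$$
A solution $z$ satisfies $m_i(z)=z_i+F_i(z)$ and is determined by $m(z)=(m_i(z))_{i\in I}$. It is \emph{maximally complementary} if $m_i(z)>0$ for all $i\in I$, and \emph{strictly complementary} if $z+F(z)>0$.

\begin{rem}
For the monotone map $F(x)=(x_2,1-x_1)$ we have $\Z=[0,1]\times\{0\}$. A Tikhonov term selects $(0,0)$, and the barrier $-\sum_ix_i^{1-p}$ with $0<p<1$ selects $(1,0)$. Neither point is maximally complementary. The limit in our theorem is the strictly complementary solution $(1/2,0)$.
\end{rem}

The paper is organized as follows. Section 2 collects the properties of the smoothing functions. Section 3 contains the convergence theorems and the error estimate. The counterexamples that show their sharpness are built in Section 4. Throughout, $\|\cdot\|$ is the Euclidean norm and $\one=(1,\dots,1)$.

\section{The smoothing functions}

We call \emph{smoothing function} any continuous, strictly increasing $\theta:\R\to(-\infty,1)$ with $\theta(0)=0$ and $\theta(+\infty)=1$. Since $\theta<1$, the equality $\theta(s)+\theta(t)=1$ forces $s,t>0$. We define
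$$
\varphi(t):=\theta^{-1}(1-\theta(t)),\qquad \varphi_r(t):=r\varphi(t/r),\qquad t,r>0 .
$$
Then $\varphi$ is a continuous decreasing bijection of $(0,+\infty)$, it is its own inverse, and its fixed point is $\tau:=\theta^{-1}(1/2)$. The equation $\theta(s/r)+\theta(t/r)=1$ is equivalent to $t=\varphi_r(s)$ and to $s=\varphi_r(t)$. It implies
\begin{equation}\label{minmax}
0<\min(s,t)\leq\tau r\leq\max(s,t).
\end{equation}

Whatever $\theta$ is, this curve is the zero set of a uniform approximation of the minimum, as in the smoothing of Chen and Mangasarian \cite{CM}.

\begin{lem}\label{S}
For each $r>0$ there is a continuous $S_r:\R^2\to\R$ such that $|S_r(s,t)-\min(s,t)|\leq\tau r$, and such that $S_r(s,t)=0$ if and only if $\theta(s/r)+\theta(t/r)=1$.
\end{lem}

\begin{proof}
The function $d\mapsto\theta((s-d)/r)+\theta((t-d)/r)$ is continuous and strictly decreasing. It tends to $2$ at $-\infty$ and is less than $1$ at $d=\min(s,t)$. Let $S_r(s,t)$ be the point where it equals $1$. The bound follows from \eqref{minmax}. Moreover, $S_r$ is increasing in each variable and $S_r(s+c,t+c)=S_r(s,t)+c$. So it is $1$-Lipschitz for the maximum norm.
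\end{proof}

Let $0\leq p\leq+\infty$. We say that $\theta$ satisfies $(R_p)$ if
$$
\lim_{t\to+\infty}\frac{\varphi(\lambda t)}{\varphi(t)}=\lambda^{-p}\quad\text{for all }\lambda>1, \leqno{(R_p)}
$$
where $\lambda^{-\infty}=0$. For finite $p$ the relation extends to all $\lambda>0$, and this is Karamata's regular variation with index $-p$ (see \cite{BGT}). If $\theta$ has a finite positive right derivative at $0$, then $\varphi(t)\sim(1-\theta(t))/\theta'(0^+)$, so $(R_p)$ can be checked on $1-\theta$.

\medskip
\noindent{\bf Three examples}:
\begin{enumerate}
\item The two functions used in \cite{HM} are $\theta^{(1)}(t)=t/(t+1)$ and $\theta^{(2)}(t)=1-e^{-t}$ for $t\geq0$. They satisfy $(R_1)$ and $(R_\infty)$ respectively.
\item Let $0<p<1$ and $\theta(t)=1-(1+t)^{-p}$ for $t\geq0$. This function belongs to the family found at the end of \cite[Section 2]{HM}. Here $\varphi(t)=p^{-1}t^{-p}(1+O(t^{-p}))$, so $(R_p)$ holds.
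\item Every continuous decreasing involution $\varphi$ of $(0,+\infty)$ comes from a smoothing function: take $\theta(t)=t/(t+\varphi(t))$ for $t>0$ and $\theta(t)=t$ for $t\leq0$. So our results cover the smoothed $\ell_q$ Fischer--Burmeister equation $s+t=(|s|^q+|t|^q+r^q)^{1/q}$ with $q>1$. For it $\varphi(t)\sim t^{1-q}/q$, so $(R_{q-1})$ holds.
\end{enumerate}

The natural scale of the problem and the rescaled curve are
$$
\eps_r:=r\varphi(1/r)=o(r),\qquad \rho_r(t):=\frac{\varphi_r(t)}{\eps_r}=\frac{\varphi(t/r)}{\varphi(1/r)} .
$$
The second part of the next lemma is a form of Potter's bound \cite{BGT}. It explains the threshold $p=1$.

\begin{lem}\label{rv}
Assume $(R_p)$ with $0<p<+\infty$.

(i) If $r\to0$ and $t>0$ tends to $\bar t\in[0,+\infty]$, then $\rho_r(t)\to\bar t^{\,-p}$ in $[0,+\infty]$.

(ii) If $p<1$, there are $C,\alpha>0$ such that $t\rho_r(t)\leq Ct^\alpha$ whenever $\tau r\leq t\leq1$.
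\end{lem}

\begin{proof}
(i) The functions $\rho_r$ are decreasing and converge pointwise to $t^{-p}$. It suffices to compare $t$ with fixed numbers close to $\bar t$.

(ii) Take $0<\alpha<1-p$ and $U(s):=s^{1-\alpha}\varphi(s)$. By $(R_p)$, there is $s_0\geq\tau$ such that $U(s)\leq U(2s)$ for $s\geq s_0$. If $s_0\leq a\leq b$, choose an integer $j\geq0$ with $b\leq2^ja<2b$. Since $\varphi$ decreases, $U(a)\leq U(2^ja)\leq2U(b)$. As $U$ is continuous and positive on $[\tau,s_0]$, we get $U(a)\leq CU(b)$ for all $\tau\leq a\leq b$. Now take $a=t/r$ and $b=1/r$.
\end{proof}

We also need to know what happens when no condition $(R_p)$ holds. The proof is the classical argument of Karamata's theory, applied to the inverse function.

\begin{lem}\label{dich}
Assume that $(R_p)$ fails for every $p\in[0,+\infty]$. Then there are $c\in(0,1)$ and $1<\lambda_1<\lambda_2$ such that each of the two equations $\varphi(\lambda_jt)=c\,\varphi(t)$ has arbitrarily large solutions $t$.
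\end{lem}

\begin{proof}
For $0<c<1$, let $q_c(t):=\varphi(c\varphi(t))/t$. This is the unique $\lambda$ with $\varphi(\lambda t)=c\varphi(t)$. It is larger than $1$ and continuous in $t$. If some $q_c$ has no limit in $[1,+\infty]$ as $t\to+\infty$, the intermediate value theorem gives the result.

Suppose instead that $\Lambda(c):=\lim_{t\to+\infty}q_c(t)$ exists for all $c$. From $q_{cc'}(t)=q_c(t)\,q_{c'}(tq_c(t))$ we get $\Lambda(cc')=\Lambda(c)\Lambda(c')$. So $\ell(s):=\log\Lambda(e^{-s})$ is additive from $(0,+\infty)$ to $[0,+\infty]$. It is therefore non-decreasing, and $\ell(s)=s\ell(1)$. Put $p:=1/\ell(1)\in[0,+\infty]$, so that $\Lambda(c)=c^{-1/p}$.

Let $\lambda>1$ and $0<c<1$. If $c>\lambda^{-p}$, then $\Lambda(c)<\lambda$, so $\varphi(\lambda t)<c\varphi(t)$ for large $t$. If $c<\lambda^{-p}$, then $\Lambda(c)>\lambda$, so $\varphi(\lambda t)>c\varphi(t)$ for large $t$. Thus $(R_p)$ holds, a contradiction.
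\end{proof}

\section{Convergence and error estimate}

We first note that the conclusion of \cite[Theorem 3.1]{HM} requires no additional assumption on $\theta$. Given Lemma \ref{S}, this follows from the degree argument used for $(P_0)$-equations in \cite{GT}.

\begin{Th}\label{P0}
Let $\theta$ be any smoothing function, and assume $(H0)$ and $(H1)$. There is $\hat r>0$ such that \eqref{E} has exactly one solution $x^{(r)}$ for $0<r<\hat r$. It is continuous in $r$, and $\dist(x^{(r)},\Z)\to0$ as $r\to0$.
\end{Th}

\begin{proof}
If $x$ and $y$ solve \eqref{E}, then $(x_i-y_i)(F_i(x)-F_i(y))<0$ whenever $x_i\neq y_i$, because $\varphi_r$ is strictly decreasing. So $x=y$ by $(H0)$.

The map $F_{\min}(x):=\min(x,F(x))$ has zero set $\Z$. It is a $(P_0)$-function, since the minimum is non-decreasing in each argument. Fix $z\in\Z$ and $\delta>0$, and let $\Omega_\delta:=\{x:\dist(x,\Z)<\delta\}$. For $\eta>0$, the continuous map $F_{\min}(x)+\eta(x-z)$ is injective and vanishes at $z$. So its Brouwer degree on $\Omega_\delta$ at $0$ is $\pm1$. Since $F_{\min}$ has no zero on the compact set $\partial\Omega_\delta$, the same is true for $F_{\min}$ and, by Lemma \ref{S}, for $x\mapsto(S_r(x_i,F_i(x)))_i$ when $r$ is small. Thus \eqref{E} has a solution in $\Omega_\delta$ for all small $r$.

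Choose $\hat r$ corresponding to $\delta=1$. On $(0,\hat r)$ the map $r\mapsto x^{(r)}$ is bounded and, by uniqueness, has a closed graph. So it is continuous.
\end{proof}

To treat unbounded solution sets as well, we fix $\sigma\geq0$ and consider
\begin{equation}\label{Es}
\theta\Big(\frac{x_i+\sigma\eps_r}{r}\Big)+\theta\Big(\frac{F_i(x)+\sigma\eps_r}{r}\Big)=1,\qquad i=1,\dots,n .
\end{equation}
For $\sigma=0$ this is \eqref{E}. Shifts are customary in infeasible path following (see \cite{KMeN}); what matters here is the scale $\eps_r$. We still write $x^{(r)}$ for the solution, and we assume that
$$
\text{either $\sigma=0$ and $(H1)$ holds, or $\sigma>0$ and $\Z\neq\emptyset$.} \leqno{(H2)}
$$
For $t>0$, let
$$
\Phi(t):=\frac{t^{1-p}}{1-p}-\sigma t\quad(p\neq1),\qquad \Phi(t):=\log t-\sigma t\quad(p=1),
$$
and let $\Phi(0):=\Phi(0^+)\in\{0,-\infty\}$. The next two theorems are our main result.

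\begin{Th}\label{main}
Let $F$ be continuous and monotone, and assume $(H2)$. Let $\theta$ satisfy $(R_p)$ with $0<p<1$.

(i) For every $r>0$, system \eqref{Es} has a unique solution $x^{(r)}$, which is continuous in $r$.

(ii) The limit $x^*=\lim_{r\to0}x^{(r)}$ exists and is a maximally complementary solution. It is the unique maximizer on $\Z$ of $\sum_{i\in I}\Phi(z_i+F_i(z))$.

\noindent If the NCP has a strictly complementary solution, the same holds for $0<p<+\infty$.
\end{Th}

\begin{Th}\label{iff}
Let $\theta$ be any smoothing function and let $\sigma=0$. The following statements are equivalent:
\begin{enumerate}
\item $x^{(r)}$ converges as $r\to0$, for every $n$ and every continuous monotone $F$ satisfying $(H1)$.
\item $x^{(r)}$ converges as $r\to0$, for every $F=\nabla f$ satisfying $(H1)$ with $f\in C^\infty(\R^2)$ convex.
\item $\theta$ satisfies $(R_p)$ for some $0<p<1$.
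\end{enumerate}
If (1) and (2) are restricted to problems that have a strictly complementary solution, the equivalence holds with $0<p<+\infty$ in (3).
\end{Th}

For instance, the $\ell_q$ Fischer--Burmeister trajectory has property (1) exactly when $1<q<2$. Theorem \ref{iff} is proved in Section 4. Theorem \ref{main} follows from two lemmas, which we state for $P_*(\kappa)$-functions.

\begin{lem}\label{exist}
Let $F$ be a $P_*(\kappa)$-function and assume $(H2)$. Then assertion (i) of Theorem \ref{main} holds for any smoothing function.
\end{lem}

\begin{proof}
Uniqueness follows from $(H0)$ as in Theorem \ref{P0}. Let $r$ range over a compact subinterval of $(0,+\infty)$. With $u=x+\sigma\eps_r\one$ and $\tilde F(u):=F(u-\sigma\eps_r\one)+\sigma\eps_r\one$, system \eqref{Es} reads
$$
u>0,\qquad T_i(u):=\tilde F_i(u)-\varphi_r(u_i)=0,\quad i=1,\dots,n .
$$
The map $\tilde F$ is a $P_*(\kappa)$-function. There is a point $a>0$, continuous in $r$, with $b:=\tilde F(a)>0$. Indeed, if $\sigma=0$ we take one fixed point of the trajectory of Theorem \ref{P0}, and if $\sigma>0$ we take $a=z+\sigma\eps_r\one$ with $z\in\Z$.

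The functions $\gamma_i(t):=(t-a_i)(\varphi_r(t)-b_i)$ tend to $-\infty$ as $t\to0$ and as $t\to+\infty$, uniformly in $r$. In particular they are uniformly bounded above. So there is $L>1$, independent of $r$, such that
\begin{equation}\label{box}
\Big\{u>0:\ \sum_i\omega(\gamma_i(u_i))\geq0\Big\}\subset(1/L,L)^n .
\end{equation}
The set on the left contains $a$. Let $\Pi$ be the projection onto the box $[1/L,L]^n$. By Brouwer's theorem, the box contains a point $u$ with $u=\Pi(u-T(u))$. Then $(u_i-a_i)T_i(u)\leq0$ for each $i$, that is,
$$
(u_i-a_i)(\tilde F_i(u)-b_i)\leq\gamma_i(u_i).
$$
Since $\omega$ is increasing, \eqref{Pstar} and \eqref{box} show that $u$ is interior to the box. Hence $T(u)=0$. The solution is unique and locally bounded in $r$, so it is continuous.
\end{proof}

The next lemma is the main step. Passing to the limit in a rescaled monotonicity inequality is the classical way to identify the end of a central path \cite{McL,ISC}. The point here is that, for $p<1$, the indices where strict complementarity fails disappear in the limit, however slowly $x_i$ and $F_i(x)$ tend to zero.

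\begin{lem}\label{key}
Let $F$ be a $P_*(\kappa)$-function, and assume $(H2)$ and $(R_p)$ with $0<p<+\infty$. If $p\geq1$, assume that a strictly complementary solution exists. Then $x^{(r)}$ is bounded as $r\to0$. Each cluster point $\bar x$ is a maximally complementary solution and satisfies
\begin{equation}\label{vi}
\sum_{i\in I}\omega\Big(\big(m_i(\bar x)-m_i(z)\big)\big(m_i(\bar x)^{-p}-\sigma\big)\Big)\geq0\qquad\text{for all }z\in\Z .
\end{equation}
\end{lem}

\begin{proof}
Write $x=x^{(r)}$, $u=x+\sigma\eps_r\one$, $v=F(x)+\sigma\eps_r\one$ and $M_i=\max(u_i,v_i)$. For $z\in\Z$, let
$$
D_i(z):=\eps_r^{-1}(x_i-z_i)(F_i(x)-F_i(z)).
$$
By \eqref{Pstar} and the positive homogeneity of $\omega$,
\begin{equation}\label{sumD}
\sum_{i=1}^n\omega(D_i(z))\geq0 .
\end{equation}
Since $v_i=\varphi_r(u_i)$ and $u_i=\varphi_r(v_i)$, we have
\begin{align}
D_i(z)&=(u_i-\sigma\eps_r-z_i)(\rho_r(u_i)-\sigma)&&\text{if }F_i(z)=0,\label{D1}\\
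D_i(z)&=(v_i-\sigma\eps_r-F_i(z))(\rho_r(v_i)-\sigma)&&\text{if }z_i=0,\label{D2}\\
D_i(z)&=(M_i-\sigma\eps_r)(\rho_r(M_i)-\sigma)&&\text{if }z_i=F_i(z)=0.\label{D3}
\end{align}

Consider any sequence $r\to0$ along which all the $u_i$ and $v_i$ have limits $\bar u_i,\bar v_i\in[0,+\infty]$. By \eqref{minmax}, $\min(\bar u_i,\bar v_i)=0$. By Theorem \ref{P0}, an infinite limit is possible only if $\sigma>0$. Take any $z\in\Z$ if $p<1$, and a strictly complementary $z$ if $p\geq1$. We apply Lemma \ref{rv} to each index.
\begin{itemize}
\item Let $z_i>0$. By \eqref{D1}, $D_i(z)$ has a finite limit if $0<\bar u_i<+\infty$, and tends to $-\infty$ if $\bar u_i$ is $0$ or $+\infty$.
\item Let $F_i(z)>0$. By \eqref{D2}, the same holds with $\bar v_i$ in place of $\bar u_i$.
\item Let $z_i=F_i(z)=0$, so that $p<1$. We have $M_i\geq\tau r$ and $\eps_r=o(r)$, so \eqref{D3} gives
$$
D_i(z)=(1+o(1))\,M_i\,(\rho_r(M_i)-\sigma).
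$$
If $M_i\to0$, this tends to $0$ by Lemma \ref{rv}(ii). If $M_i\to+\infty$, it tends to $-\infty$. Otherwise it has a finite limit.
\end{itemize}
So every $D_i(z)$ converges in $[-\infty,+\infty)$, and \eqref{sumD} excludes the value $-\infty$. It follows that all the $\bar u_i$ and $\bar v_i$ are finite. This proves that the trajectory is bounded and that $\bar x:=\bar u$ belongs to $\Z$, with $F(\bar x)=\bar v$.

It also follows that $\bar x_i>0$ if $z_i>0$, and that $F_i(\bar x)>0$ if $F_i(z)>0$. In view of the choice of $z$, the solution $\bar x$ is maximally complementary.

Finally, let $z\in\Z$ be arbitrary. By Lemma \ref{cross}, we may use \eqref{D1} for $i\in B$ and \eqref{D2} for $i\in N$. In both cases
$$
D_i(z)\to(m_i(\bar x)-m_i(z))(m_i(\bar x)^{-p}-\sigma).
$$
An index $i\notin I$ can occur only if $p<1$. For such an index $M_i\to0$, because $\bar x\in\Z$, and so $D_i(z)\to0$. Thus \eqref{vi} is the limit of \eqref{sumD}.
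\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assertion (i) is Lemma \ref{exist}. Let $\bar x$ be a cluster point and let $z\in\Z$ with $z\neq\bar x$. Then $m(z)\neq m(\bar x)$. The function $\Phi$ is strictly concave and $\Phi'(t)=t^{-p}-\sigma$. So \eqref{vi} with $\kappa=0$ gives
$$
\sum_{i\in I}\Phi(m_i(z))-\sum_{i\in I}\Phi(m_i(\bar x))<\sum_{i\in I}\Phi'(m_i(\bar x))\,(m_i(z)-m_i(\bar x))\leq0 .
$$
Hence $\bar x$ is the unique maximizer. The trajectory is bounded and has only one cluster point, so it converges.
\end{proof}

\begin{rem}
Assumption $(H2)$ is necessary for the conclusion. Any limit of solutions of \eqref{Es} lies in $\Z$, by \eqref{minmax}. Moreover, if \eqref{E} has a solution $a$ for one value of $r$, then $a>0$ and $b:=F(a)>0$. For $z\in\Z$ we have $(z_i-a_i)(F_i(z)-b_i)\leq b_i(a_i-z_i)$, so \eqref{Pstar} shows that $\Z$ is bounded.
\end{rem}

\begin{rem}
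For $\sigma=0$, Theorem \ref{P0} already provides a trajectory that approaches $\Z$. So the proof of (ii) applies to any $(P_0)$-function that satisfies $(H1)$ and $(x-z)^\top(F(x)-F(z))\geq0$ for all $z\in\Z$ and all $x\geq0$ in a neighborhood of $\Z$.
\end{rem}

For $\kappa>0$, inequality \eqref{vi} still limits the oscillation of the trajectory.

\begin{prop}\label{diam}
Let $F$ be a $P_*(\kappa)$-function, and assume $(H2)$ and $(R_p)$ with $0<p<1$. Let $\mathcal C\subset\Z$ be the set of cluster points of $x^{(r)}$ as $r\to0$, and let $R:=\max_{z\in\mathcal C}\|z+F(z)\|_\infty$. Then
$$
\operatorname{diam}\mathcal C\leq\frac{4\kappa}{p}\,\sqrt n\,R\,(1+\sigma R^p).
$$
\end{prop}

\begin{proof}
Let $y,z\in\mathcal C$. For $i\in I$, let $0<s_i\leq t_i\leq R$ be the numbers $m_i(y)$ and $m_i(z)$ in increasing order, and put $\delta_i=t_i-s_i$. We add the inequalities \eqref{vi} for the pairs $(y,z)$ and $(z,y)$. The two arguments of $\omega$ at the index $i$ are $\delta_i(t_i^{-p}-\sigma)$ and $\delta_i(\sigma-s_i^{-p})$. Hence
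$$
\sum_{i\in I}\delta_i(s_i^{-p}-t_i^{-p})\leq4\kappa\sum_{i\in I}\delta_i(t_i^{-p}+\sigma)\leq4\kappa(1+\sigma R^p)\sum_{i\in I}\delta_it_i^{-p}.
$$
Let $Q:=(\sum_{i\in I}\delta_i^2t_i^{-1-p})^{1/2}$. The left side is at least $pQ^2$ by the mean value theorem. The last sum is at most $Q\sqrt n\,R^{(1-p)/2}$ by the Cauchy--Schwarz inequality. We conclude with $\|y-z\|\leq\|\delta\|\leq R^{(1+p)/2}Q$.
\end{proof}

We now bound the distance to the limit in terms of the distance to $\Z$. The assumption on $\varphi$ below holds with $\beta=p$ in the second example of Section 2.

\begin{prop}\label{error}
Let $F$ be monotone and locally Lipschitz, and assume $(H2)$. Assume that $\varphi(t)=c\,t^{-p}(1+O(t^{-\beta}))$ as $t\to+\infty$, where $c>0$, $0<p<1$ and $0<\beta\leq1$. Then there is $C>0$ such that, for small $r$,
\begin{equation}\label{err}
\|x^{(r)}-x^*\|\leq C\Big(\dist(x^{(r)},\Z)^{(1-p)/2}+r^\beta\Big).
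\end{equation}
\end{prop}

\begin{proof}
We keep the notation of Lemma \ref{key}. The letter $C$ denotes constants independent of $r$. Let $z$ be a point of $\Z$ nearest to $x=x^{(r)}$, and put $d=\|x-z\|$, $m=m(x)$ and $m^*=m(x^*)$. Then $d\to0$ and $m\to m^*>0$. By assumption, $\rho_r(t)=t^{-p}+O(r^\beta)$ uniformly on compact subsets of $(0,+\infty)$, and $\rho_r(t)\leq Ct^{-p}$ for $t\geq\tau r$.

For $i\in I$, formulas \eqref{D1} and \eqref{D2} and $\eps_r=o(r)$ give
$$
D_i(x^*)=(m_i-m_i^*)\big(m_i^{-p}-\sigma+O(r^\beta)\big).
$$
For $i\notin I$ and small $r$, we have $M_i\leq2(M_i-\sigma\eps_r)=2\max(x_i,F_i(x))\leq Cd$. So \eqref{D3} gives $D_i(x^*)\leq M_i\rho_r(M_i)\leq Cd^{1-p}$. By \eqref{sumD},
$$
-\sum_{i\in I}(m_i-m_i^*)(m_i^{-p}-\sigma)\leq Cd^{1-p}+Cr^\beta\|m-m^*\| .
$$
On the other hand, \eqref{vi} and $\|m-m(z)\|\leq Cd$ give
$$
\sum_{i\in I}(m_i-m_i^*)\big((m_i^*)^{-p}-\sigma\big)\leq Cd .
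$$
The sum of the two left sides is $\sum_{i\in I}(m_i-m_i^*)((m_i^*)^{-p}-m_i^{-p})$, which is at least $\|m-m^*\|^2/C$. Therefore $\|m-m^*\|\leq C(d^{(1-p)/2}+r^\beta)$. This bounds $|x_i-x_i^*|$ for $i\in B$. For $i\notin B$ we have $x_i^*=z_i=0$, so $|x_i-x_i^*|\leq d$.
\end{proof}

By \eqref{minmax}, $\|F_{\min}(x^{(r)})\|=O(r)$. So any error bound $\dist(x,\Z)\leq C\|F_{\min}(x)\|^\gamma$ near $x^*$ turns \eqref{err} into the rate $O(r^{\min(\beta,\gamma(1-p)/2)})$.

\section{Counterexamples}

In this section $\sigma=0$. We prove Theorem \ref{iff}, and then we show that Propositions \ref{diam} and \ref{error} are sharp. For $\theta^{(1)}$, a divergent trajectory with smooth convex data is due to Gilbert, Gonzaga and Karas \cite{GGK}. The idea of prescribing the gradients of a convex function near its minimizers also appears in \cite{BP}. We use a version based on ridge functions, which works for every $\theta$.

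For $a\in\R^n$ with $a>0$, we write $\varphi_r(a):=(\varphi_r(a_i))_i$ and $\nu_r(a):=\varphi_r(a)/\|\varphi_r(a)\|$. Let $K\subset[0,+\infty)^n$ be nonempty and compact. We say that $a>0$ is \emph{separated from $K$} if
$$
\limsup_{r\to0}\ \min_{z\in K}\ \nu_r(a)^\top(a-z)>0 .
$$
Such a point does not belong to $K$.

\begin{lem}\label{build}
For each $k\geq1$, let $A_k$ be a set of points separated from $K$, with $\inf_{a\in A_k}\dist(a,K)=0$. Then there are a convex $f\in C^\infty(\R^n)$, points $a^k\in A_k$ and numbers $r_k>0$ with the following properties. The map $F=\nabla f$ vanishes on $K$ and satisfies $(H1)$. With $\delta_k:=\dist(a^k,K)$, we have
$$
\delta_k\leq2^{-k},\qquad r_k\leq(\delta_k)^k,\qquad \|x^{(r_k)}-a^k\|\leq\delta_k .
$$
\end{lem}

\begin{proof}
Fix a convex $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,+\infty)$ and $\chi'=1$ on $[1,+\infty)$. Each of its derivatives is bounded. Choose $L$ with $K\subset[0,L)^n$, and let $f_0(x):=\sum_i\chi(x_i-L)$. We construct by induction smooth convex functions $f_k=f_{k-1}+h_k$ that vanish near $K$, together with numbers $c_k>0$. We set $c_0=1$.

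Choose $a^k\in A_k$ such that $\delta_k\leq2^{-k}$ and $f_{k-1}$ vanishes near $a^k$. There is $\gamma>0$ such that
\begin{equation}\label{gap}
\min_{z\in K}\nu_r(a^k)^\top(a^k-z)\geq2\gamma
\end{equation}
for arbitrarily small values of $r$. For such an $r$, consider the convex function
$$
h(x):=\gamma\,\|\varphi_r(a^k)\|\;\chi\Big(1+\frac{\nu_r(a^k)^\top(x-a^k)}{\gamma}\Big).
$$
It vanishes near $K$, its gradient has non-negative components, and $\nabla h(a^k)=\varphi_r(a^k)$. As $r\to0$, the number $\gamma$ stays fixed and $\|\varphi_r(a^k)\|\to0$. So we can choose $r=r_k\leq(\delta_k)^k$ satisfying \eqref{gap} such that $h_k:=h$ satisfies, on $\R^n$,
\begin{equation}\label{small}
\|\nabla h_k\|\leq2^{-k}\min_{j<k}c_j,\qquad |\partial^\alpha h_k|\leq2^{-k}\quad(1\leq|\alpha|\leq k).
\end{equation}
The map $T_k:=\nabla f_k-\varphi_{r_k}$ is strictly monotone on the open orthant and vanishes at $a^k$. Choose $0<s_k\leq\delta_k$ such that the closed ball with center $a^k$ and radius $s_k$ lies in the open orthant. By compactness, there is $c_k>0$ such that
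$$
T_k(x)^\top(x-a^k)\geq c_ks_k\qquad\text{when }\|x-a^k\|=s_k .
$$
This completes the induction.

Every $h_k$ vanishes on $K$. So, by \eqref{small}, the series $f:=f_0+\sum_kh_k$ converges locally uniformly with all its derivatives. Thus $f$ is convex and $C^\infty$, and $F=\nabla f$ vanishes on $K$. If $x_i>L$, then $F_i(x)>0$. Hence $K\subset\Z\subset[0,L]^n$, which gives $(H1)$.

Finally, \eqref{small} gives $\|F-\nabla f_k\|\leq2^{-k}c_k<c_k$. So $(F(x)-\varphi_{r_k}(x))^\top(x-a^k)>0$ on the sphere $\|x-a^k\|=s_k$. By Brouwer's theorem, $F-\varphi_{r_k}$ has a zero inside this sphere. By uniqueness, this zero is $x^{(r_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
In both versions, (3) implies (1) by Theorem \ref{main}, and (1) clearly implies (2). Assume that (3) fails. It suffices to find a set $K=\{b^1,b^2\}\subset[0,+\infty)^2$ of two distinct points, each of which is a limit of points separated from $K$. Indeed, let $A_k$ consist of the separated points within distance $1/k$ of $b^1$ for odd $k$, and of $b^2$ for even $k$. Lemma \ref{build} then gives a trajectory that clusters at both points. There are four cases, and in each of them $0<\eta<1$ is arbitrary.

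\smallskip
\emph{First case: no condition $(R_p)$ with $p\in[0,+\infty]$ holds.} Take $c,\lambda_1,\lambda_2$ from Lemma \ref{dich}. Let $b^j:=(1,\lambda_j)/(1+c\lambda_j)$ and $a:=(1+\eta)b^j$. For arbitrarily small $r$, the vector $\nu_r(a)$ has the direction of $w=(1,c)$. Moreover $w^\top(a-z)=\eta$ for $z\in K$.

\smallskip
\emph{Second case: $(R_0)$ holds.} Let $b^1:=(1,2)$, $b^2:=(2,1)$ and $a:=(1+\eta)b^j$. Then $\nu_r(a)$ tends to the direction of $w=(1,1)$, and $w^\top(a-z)=3\eta$ for $z\in K$.

\smallskip
\emph{Third case: $(R_\infty)$ holds.} Let $b^1:=(1,2)$, $b^2:=(1,3)$ and $a:=(1+\eta)b^j$. Then $\nu_r(a)$ tends to $w=(1,0)$, and $w^\top(a-z)=\eta$ for $z\in K$.

\smallskip
\emph{Fourth case: $(R_p)$ holds with $1\leq p<+\infty$.} Let $b^1:=(2,0)$, $b^2:=(3,0)$ and $a:=(s,\eta)$ with $s\in\{2,3\}$. Then $\nu_r(a)$ tends to the direction of $w=(1,(s/\eta)^p)$. For $z\in K$,
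$$
w^\top(a-z)\geq s-3+\eta(s/\eta)^p\geq2s-3\geq1 .
$$

In each case $a$ is separated from $K$ and tends to $b^j$ as $\eta\to0$, so (2) fails. In the first three cases $b^1>0$ and $F(b^1)=0$, so the problem has a strictly complementary solution. These are the only cases that arise for the second equivalence.
\end{proof}

The next example shows that, under $(H0)$ and $(H1)$ alone, no choice of $\theta$ upgrades Theorem \ref{P0} to convergence.

\begin{prop}
Let $\theta$ be any smoothing function and let $\kappa>0$. There is a $C^\infty$ $P_*(\kappa)$-function on $\R^2$ that satisfies $(H1)$ and for which $x^{(r)}$ has no limit. Under $(R_p)$ with $0<p<1$, it can be chosen so that, in Proposition \ref{diam}, $R\leq1$ and $\operatorname{diam}\mathcal C\geq\sqrt2\,\kappa/p+O(\kappa^2)$ as $\kappa\to0$.
\end{prop}

\begin{proof}
By Theorem \ref{iff}, we may assume $(R_p)$ with $0<p<1$. For $s>0$, let
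$$
g_1(s):=e^{-1/s},\qquad \mu(s):=1+2\kappa(1+\sin\log s),\qquad g_2(s):=\int_0^s\mu(t)g_1'(t)\,dt .
$$
Extended by $0$ for $s\leq0$, the functions $g_1$ and $g_2$ are $C^\infty$, and $0\leq g_1'\leq g_2'\leq(1+4\kappa)g_1'$. Put $s(x):=x_1+x_2-1$ and $F_i(x):=g_i(s(x))$.

To check \eqref{Pstar}, we may assume $s(x)\geq s(y)$. The numbers $G_i:=F_i(x)-F_i(y)$ satisfy $0\leq G_1\leq G_2\leq(1+4\kappa)G_1$. Whatever the sign of $x_i-y_i$, it follows that
$$
\omega((x_i-y_i)G_i)\geq(1+4\kappa)G_1\,(x_i-y_i).
$$
Summing over $i$ gives \eqref{Pstar}. Also $\Z=\{x\geq0:\ s(x)\leq0\}$, so $(H1)$ holds and $R\leq1$.

Since $F(x^{(r)})>0$, the continuous function $r\mapsto s(x^{(r)})$ is positive, and it tends to $0$. An integration by parts gives
$$
|g_2(s)-\mu(s)g_1(s)|\leq2\kappa\int_0^s\frac{e^{-1/t}}{t}\,dt\leq2\kappa\,s\,g_1(s).
$$
So every $\lambda\in[1,1+4\kappa]$ is a cluster value of $F_2(x^{(r)})/F_1(x^{(r)})=\rho_r(x_2^{(r)})/\rho_r(x_1^{(r)})$. By Lemma \ref{rv}(i), $\mathcal C$ contains the point with $x_1+x_2=1$ and $(x_1/x_2)^p=\lambda$. Its first coordinate is $\lambda^{1/p}/(1+\lambda^{1/p})$, which increases strictly from $1/2$ to $1/2+\kappa/p+O(\kappa^2)$.
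\end{proof}

\begin{prop}
For every $\theta$ as in Proposition \ref{error}, there is a convex $f\in C^\infty(\R^3)$ such that $F=\nabla f$ satisfies $(H1)$ and \eqref{err} fails with any exponent larger than $(1-p)/2$.
\end{prop}

\begin{proof}
Let $z(t):=(1+t-t^2,\,1-t-t^2,\,0)$ and $K:=\{z(s):|s|\leq1/4\}$. For $0<t\leq1/4$, put $w_j=z_j(t)^{-p}$ for $j=1,2$. Then $w_1-w_2=O(t)$, and $w_1+w_2$ stays between two positive constants. Maximizing in $s$, we find $C_0>0$ such that, for all $s$,
$$
\sum_{j=1}^2w_j(z_j(s)-z_j(t))=(w_1-w_2)(s-t)-(w_1+w_2)(s^2-t^2)\leq C_0t^2 .
$$
Define $\eta(t)>0$ by $\eta(t)^{1-p}=2C_0t^2$, and let $a(t):=z(t)+(0,0,\eta(t))$. The vector $\nu_r(a(t))$ tends to the direction of $w=(w_1,w_2,\eta(t)^{-p})$, and $w^\top(a(t)-z)\geq C_0t^2$ on $K$. So $a(t)$ is separated from $K$, and $\dist(a(t),K)=\eta(t)$.

We apply Lemma \ref{build} with $A_k=\{a(t):0<t\leq1/4\}$. It gives $f$ and $t_k\to0$ such that $\|x^{(r_k)}-z(t_k)\|\leq2\eta(t_k)=o(t_k)$ and $r_k^\beta=o(t_k)$. Hence $x^*=z(0)$ and, for large $k$,
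$$
\|x^{(r_k)}-x^*\|\geq t_k/2,\qquad \dist(x^{(r_k)},\Z)\leq2\eta(t_k)=O\big(t_k^{2/(1-p)}\big).
$$
With a larger exponent, the right side of \eqref{err} would be $o(t_k)$.
\end{proof}

\end{document}
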